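# The Exact Minimax Regret of the Switching Regret Game

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A forecaster who guesses a sequence of bits should do well when one bit dominates throughout, and also when the dominant bit changes now and then. This paper determines the price of the second requirement. The setting is the regret game of Koolen [10, Chapter 2], in which Learner predicts $T$ binary outcomes chosen by Adversary, and his mistakes are compared with those of the best expert in hindsight.

**Constant Experts** For the two constant experts, Koolen [10, Theorem 2.5.3] proves that the minimax regret $\mathcal V_T$ satisfies
$$\sqrt{\frac{T-1}{2\pi}}\ \le\ \mathcal V_T\ \le\ \sqrt{\frac{T+1}{2\pi}}.\tag{1}$$

**Switching Experts** He then admits as experts all sequences made of at most $m$ constant blocks. For this class he gives an efficient minimax strategy, an upper bound of order $\sqrt{mT\ln T}$ on its regret, and the empirical fit
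$$\sqrt{6(m-1)\frac{T}{2\pi}}-\frac{m-1}{\sqrt5}.\tag{2}$$
He asks for a better analytic bound. The order $\sqrt{mT}$ follows from standard tools (see Section 8), so what remains is to find the value itself.

**The Result** We give an exact formula for the minimax regret, and deduce that for all $m\ge1$ and $T\ge 1$
$$\gamma_m\sqrt{\frac{T-1}{2\pi}}\ \le\ \mathcal V_T+\frac{m-1}{2}\ \le\ \gamma_m\sqrt{\frac{T+(m+3)/4}{2\pi}},\tag{3}$$
where
$$\gamma_m:=\int_0^\infty\left(\frac2{\theta^2}-\frac{2\theta}{\sinh^3\theta\,\cosh^{m-2}\theta}\right)d\theta .\tag{4}$$
The first constants are $\gamma_1=1$, $\gamma_2=\pi^2/4$ and $\gamma_3=1+\pi^2/4$. Thus (1) is the case $m=1$ of (3). The two sides of (3) differ by $O(m^{3/2}/\sqrt T)$, so they determine the minimax regret up to a vanishing additive error whenever $m=o(T^{1/3})$. When $m$ is proportional to $T$, each side is asymptotically attained for suitable ratios.

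**Goal & Outline** Section 2 recalls the game. In Section 3 we join the two ends of the outcome sequence and compute the minimax regret exactly. Section 4 rewrites the answer in terms of waiting times of a random walk, and Section 5 couples these with continuous variables. We prove (3) in Section 6 and draw consequences in Section 7. Section 8 discusses earlier work, and Section 9 concludes.

## 2 The Switching Regret Game

We write the outcomes as $\pm1$. In each of $T$ trials, Learner and Adversary simultaneously choose a sign, possibly at random. Learner makes a mistake if the signs differ.

An *expert* is a sequence $\xi\in\{\pm1\}^T$. Its loss $L(\xi,x)$ on outcomes $x$ is the number of $t$ with $\xi_t\ne x_t$, and its *switches* are the $t<T$ with $\xi_t\neq\xi_{t+1}$. Let $L_j^*(x)$ be the least loss of an expert with at most $j$ switches. Throughout,
$$k:=m-1 .$$
Learner's regret is his number of mistakes minus $L_k^*(x)$. We denote the minimax expected regret by $\mathcal V_T$, suppressing $k$, and put $\mathcal V_0=0$. We write $a_+=\max\{a,0\}$.

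**2.1. THEOREM** (Koolen [10, Theorem 2.8.1 and Section 2.9]). *With $x$ uniform on $\{\pm1\}^T$,*
$$\mathcal V_T=T/2-\mathbb E[L_k^*(x)].$$
*Learner has a minimax strategy whose prediction probabilities depend only on the past outcomes.*

This theorem and (1) are the only facts about the game that we import.

**2.2. LEMMA.** $\mathcal V_T\le\mathcal V_{T+1}$.

*Proof.* Extend a best expert for the first $T$ outcomes by repeating its last prediction. This adds no switch, and adds $1/2$ to the expected loss. For $T=0$ use a constant expert. □

## 3 Experts on a Ring

The loss $L_j^*$ is not convex in $j$. On the outcomes $+,-,+$ the first switch gains nothing, while the second gains one. Convexity returns when switches are added in pairs, and this is easiest to see on a ring.

Fix $T\ge1$ and put $\varepsilon=(-1)^k$. Call a real sequence $(a_t)_{t\in\mathbb Z}$ *closed* if $a_{t+T}=\varepsilon a_t$ for all $t$. We identify experts and outcome sequences with their closed extensions, and set
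$$\mathrm{sw}(\xi):=\#\{1\le t\le T:\xi_t\ne\xi_{t+1}\},\qquad \mathcal J:=\{j\ge0: j\equiv k \bmod 2\}.$$
The number $\mathrm{sw}(\xi)$ lies in $\mathcal J$ and exceeds the ordinary number of switches by $0$ or $1$. Hence, for $j\in\mathcal J$, an expert has at most $j$ switches if and only if $\mathrm{sw}(\xi)\le j$.

### 3.1 Diminishing Returns

**3.1. LEMMA.** *For $j\in\mathcal J$ with $j\ge2$ we have $2L_j^*\le L_{j-2}^*+L_{j+2}^*$.*

*Proof.* Let $\xi$ and $\xi'$ attain $L^*_{j-2}$ and $L^*_{j+2}$. If $\mathrm{sw}(\xi')\le j$, both compete for $L_j^*$ and we are done. Otherwise $\mathrm{sw}(\xi')=j+2$. Define $\Delta_0=0$ and
$$\Delta_{t+1}-\Delta_t=\mathbf 1\{\xi'_t\ne\xi'_{t+1}\}-\mathbf 1\{\xi_t\ne\xi_{t+1}\}.$$
Then $\Delta_{t+T}\ge\Delta_t+4$, and $\xi_t\xi'_t$ changes sign exactly when $\Delta$ changes. So $\xi_a=\xi'_a$ for some $a$. Since $\Delta$ moves by at most one per step, there is a $b$ with $a<b<a+T$ and $\Delta_b=\Delta_a+2$. By parity, $\xi_b=\xi'_b$.

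Exchange $\xi$ and $\xi'$ on $[a,b]+T\mathbb Z$. The total loss is unchanged, and the new switch counts are $\mathrm{sw}(\xi)+2\le j$ and $\mathrm{sw}(\xi')-2=j$. □

The gains $g_j:=L^*_{j-2}-L^*_j$ are therefore nonincreasing nonnegative integers, and $L_j^*=0$ for large $j$. For an integer *level* $\ell\ge1$ put $\lambda:=\ell-\frac12$. Passing from $j-2$ to $j$ changes $2L_j^*+\lambda j$ by $2(\lambda-g_j)\neq0$. So this function has a unique minimiser $N_\ell\in\mathcal J$, and $g_j\ge\ell$ if and only if $j\le N_\ell$. It follows that
$$L_k^*=\sum_{j\in\mathcal J,\ j>k}g_j=\frac12\sum_{\ell\ge1}(N_\ell-k)_+ .\tag{5}$$
Moreover, every expert that maximises
$$\Phi(\xi):=\sum_{t=1}^T\xi_tx_t-\lambda\,\mathrm{sw}(\xi)=T-2L(\xi,x)-\lambda\,\mathrm{sw}(\xi)$$
has $\mathrm{sw}(\xi)=N_\ell$, because its switch count minimises $2L_j^*+\lambda j$.

### 3.2 Clipped Walks

A *clipped walk* at level $\ell$ is a sequence $v$ in which $v_t$ is the point of $[-\lambda/2,\lambda/2]$ nearest to $v_{t-1}+x_t$. Its *overshoot* is $o_t:=v_{t-1}+x_t-v_t$. If $o_t\ne0$ has sign $\sigma$, we say that there is a *hit* of sign $\sigma$ at time $t$. In that case $v_t=\sigma\lambda/2$. A *reversal* is a hit whose sign differs from that of the preceding hit.

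Clipping is an odd map, so a walk $v_0,\dots,v_T$ with $v_T=\varepsilon v_0$ extends to a closed walk. A closed walk always exists, since $v_0\mapsto\varepsilon v_T$ maps the interval continuously into itself.

**3.2. LEMMA.** *Let $n\in\mathcal J$ with $n\ge2$. Then $N_\ell=n$ if and only if some closed walk has $n$ reversals per period. In that case there is no other closed walk.*

*Proof.* Let $v$ be any closed walk. Since $\xi_1v_0=\xi_{T+1}v_T$, summation by parts gives, for every expert $\xi$,
$$\Phi(\xi)=\sum_{t=1}^T\xi_to_t-\sum_{1\le t\le T:\ \xi_t\ne\xi_{t+1}}(\lambda-2\xi_tv_t).$$
Every term of the second sum is nonnegative.

Suppose that $v$ has hits, and let $\xi_t$ be the sign of the first hit at or after time $t$. This sequence is closed, and it makes the first sum equal to $\sum|o_t|$. We have $\xi_t\ne\xi_{t+1}$ exactly when there is a hit at $t$ and the next hit is a reversal. At such $t$ we have $2\xi_tv_t=\lambda$, so the second sum vanishes. Thus $\xi$ maximises $\Phi$, and $N_\ell=\mathrm{sw}(\xi)$ is the number of reversals per period.

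Suppose that $v$ has no hits. Then deleting two switches never decreases $\Phi$. All maximisers have the same switch count, so $N_\ell\le1$. This proves the equivalence.

For uniqueness, pick $a<b$ with $v_a=\lambda/2$ and $v_b=-\lambda/2$. Any closed walk $v'$ has $v'_a\le v_a$. The recursion preserves order, so $v'_b\le v_b$, which forces $v'_b=v_b$. The walks agree from then on, and hence everywhere. □

### 3.3 The Exact Minimax Regret

Now draw the outcomes uniformly at random. After a hit, the distance of the walk from the endpoint just hit starts at $0$. It moves from $i$ to $i+1$ or to $(i-1)_+$ with equal probability, and the next reversal occurs when it would reach $\ell$. Call this waiting time $\tau_\ell$.

Parametrise $z\in(0,1)$ by $z=1/\cosh\theta$ with $\theta>0$. If $i_t$ denotes the distance chain, then $z^t\cosh((i_t+\frac12)\theta)$ is a martingale. Optional stopping gives
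$$q_\ell(z):=\mathbb E[z^{\tau_\ell}]=\frac{\cosh(\theta/2)}{\cosh((\ell+\frac12)\theta)}.$$
We write $[z^T]$ for the coefficient of $z^T$.

**3.3. THEOREM.** *For all $k\ge0$ and $T\ge1$,*
$$\mathcal V_T=\frac T2-T\sum_{\ell\ge1}\sum_{j\ge1}\frac{2j}{k+2j}\,[z^T]\,q_\ell(z)^{k+2j}.$$
*Only the terms with $\ell(k+2j)\le T$ contribute.*

*Proof.* Let $n\in\mathcal J$ with $n\ge2$. The uniform law on closed sign sequences is shift invariant. Counting reversals with Lemma 3.2 therefore gives
$$n\Pr(N_\ell=n)=T\,\Pr(N_\ell=n\text{ and the closed walk has a reversal at time }T).$$
For $\sigma=\pm1$, start a walk at $v_0=\sigma\lambda/2$ as if it had just made a hit of sign $\sigma$. Let $A_\sigma$ be the event that its $n$th reversal occurs at time $T$. The event on the right is contained in $A_+\cup A_-$.

Conversely, on $A_\sigma$ the hit at time $T$ has sign $(-1)^n\sigma=\varepsilon\sigma$. So the walk extends to a closed walk, which does have a hit of sign $\sigma$ at time $0$, and has $n$ reversals per period. By uniqueness, $A_+$ and $A_-$ are disjoint. Each has probability $[z^T]q_\ell^n$, by the strong Markov property. Hence
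$$\Pr(N_\ell=n)=\frac{2T}{n}[z^T]\,q_\ell(z)^n .$$
Insert this into (5) and apply Theorem 2.1. The last claim holds because $\tau_\ell\ge\ell$. □

### 3.4 Example

Take $T=4$ and $k=1$. Only $\ell=j=1$ contributes. Since $q_1=z/(2-z)$, we get $\mathcal V_4=2-4\cdot\frac23\cdot\frac3{16}=\frac32$. This agrees with a direct count: eight of the sixteen outcome sequences are experts, and the other eight are at distance one from an expert.

## 4 From Coefficients to Waiting Times

Single coefficients are awkward to estimate, partly because they depend on the parity of $T$. Adding two consecutive horizons gives a more convenient formula. In Sections 4 and 5 we assume $k\ge1$ unless stated otherwise. We write
$$\mu_\ell:=\ell(\ell+1),\qquad\text{so that}\qquad\sum_{\ell\ge n}\frac1{\mu_\ell}=\frac1n .$$

Consider the time that a simple random walk from $1$ takes to reach $j\ge1$, conditioned on reaching $j$ before $0$. The conditioning event has probability $1/j$. Optional stopping, now with $\sinh(i\theta)$, shows that this time has generating function
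$$b_j(z):=\frac{j\sinh\theta}{\sinh j\theta}.$$
Let $\delta\in\{0,1\}$ be a fair bit. Given $\delta$, let $K_1,\dots,K_{k+2}$ be independent. The first three have generating functions $b_\ell$, $b_{\ell+1}$ and $b_{\ell+\delta}$, and the other $k-1$ are copies of $\tau_\ell$. Put
$$X_\ell:=\tfrac12+K_1+\dots+K_{k+2}.$$

**4.1. PROPOSITION.** *For all $T\ge0$,*
$$\mathcal V_T+\mathcal V_{T+1}=\sum_{\ell\ge1}\frac1{\mu_\ell}\,\mathbb E\big[\min\{T+\tfrac12,\ X_\ell\}\big].$$

*Proof.* Let $a_T:=T-2\mathcal V_T$, so that $a_0=0$. By Theorem 3.3,
$$\sum_Ta_Tz^T=\sum_{\ell}\sum_{j}4j\,zq_\ell'\,q_\ell^{k+2j-1}=\sum_\ell\frac{4zq_\ell'\,q_\ell^{k+1}}{(1-q_\ell^2)^2},$$
where all rearranged terms are nonnegative. Put $w=1/z=\cosh\theta$, $Q=1/q_\ell$ and $u_j=\sinh(j\theta)/\sinh\theta=j/b_j$. The addition formulas give
$$Q^2-1=2(w-1)u_\ell u_{\ell+1},\qquad \frac{dQ}{dw}=\frac{\ell u_{\ell+1}+(\ell+1)u_\ell}{w+1}.\tag{6}$$
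Since $q_\ell'=w^2q_\ell^2\,dQ/dw$, we find
$$\frac{1+w}2\cdot\frac{4zq_\ell'q_\ell^{k+1}}{(1-q_\ell^2)^2}=\frac{2w(1+w)\,q_\ell^{k-1}}{(Q^2-1)^2}\,\frac{dQ}{dw}=\frac1{\mu_\ell}\cdot\frac{z}{(1-z)^2}\cdot b_\ell b_{\ell+1}\frac{b_\ell+b_{\ell+1}}2\,q_\ell^{k-1}.$$
The last factor is the generating function of $X_\ell-\frac12$. Also $\sum_T(T-i)_+z^T=z^{i+1}/(1-z)^2$ for integers $i\ge0$. Comparing coefficients yields
$$\frac{a_T+a_{T+1}}2=\sum_\ell\frac1{\mu_\ell}\mathbb E\big[(T+\tfrac12-X_\ell)_+\big].$$
Subtract both sides from $T+\frac12$, using $\sum_\ell1/\mu_\ell=1$. □

## 5 Continuous Waiting Times

We now compare every $X_\ell/\mu_\ell$ with a single continuous variable $Y$.

### 5.1 Sums of Exponentials

Let $e_1,e_2,\dots$ be independent standard exponentials, and define
$$\beta:=\sum_{r\ge1}\frac{2e_r}{\pi^2r^2},\qquad \eta:=\sum_{r\ge1}\frac{8e_r}{\pi^2(2r-1)^2}.$$
Their means are $1/3$ and $1$, and their variances are $2/45$ and $2/3$. Euler's products for $\sinh$ and $\cosh$ give (see [1, Section 3.1])
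$$\mathbb E[\exp(-\theta^2\beta/2)]=\frac{\theta}{\sinh\theta},\qquad\mathbb E[\exp(-\theta^2\eta/2)]=\frac1{\cosh\theta}.\tag{7}$$
Let $W_1,W_2,W_3$ be copies of $\beta$ and let $W_4,\dots,W_{k+2}$ be copies of $\eta$, all independent. Put
$$B:=W_1+W_2+W_3,\qquad Y:=W_1+\dots+W_{k+2},\qquad M:=\mathbb E[\sqrt Y].$$
Then $\mathbb E[B]=1$, $\mathbb E[Y]=k$ and $\operatorname{Var}Y\le2k/3$.

We use the following form of the Stein identity for exponential variables.

**5.1. LEMMA.** *Let $U=\sum a_re_r$ and $G=\sum c_r(e_r-1)$, with summable coefficients $a_r>0$ and $0\le c_r\le c$. Let $h$ be the square root, or a bounded nondecreasing Lipschitz function. Then*
$$0\le\mathbb E[G\,h(U)]=\sum_ra_rc_r\,\mathbb E[e_rh'(U)]\le c\,\mathbb E[Uh'(U)].$$

*Proof.* Integration by parts in $e_r$, with the other variables fixed, gives $\mathbb E[(e_r-1)h(U)]=a_r\mathbb E[e_rh'(U)]$. Multiply by $c_r$ and sum. The inequalities follow from $h'\ge0$. □

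**5.2. LEMMA.** *We have $\mathbb E[Y^{3/2}]\le(k+\frac13)M$ and $k/\sqrt{k+1/3}\le M\le\sqrt k$.*

*Proof.* Write $Y=\sum a_re_r$ and $p_r:=\mathbb E[e_rY^{-1/2}]$, so that $M=\sum a_rp_r$. Weighting the law of an exponential by its value adds an independent copy $e'$ to it. Thus $p_r=\mathbb E[(Y+a_re')^{-1/2}]$, and so $(a_r-a_i)(p_r-p_i)\le0$ for all $r,i$. Multiplying by $a_ra_i$ and summing gives
$$k\sum a_r^2p_r\le M\sum a_r^2\le\tfrac23kM.$$
By Lemma 5.1, $\mathbb E[(Y-k)\sqrt Y]=\frac12\sum a_r^2p_r\le M/3$. The bounds on $M$ follow from the Cauchy–Schwarz inequality $k^2\le M\,\mathbb E[Y^{3/2}]$ and from Jensen's inequality. □

### 5.2 The Constants

Define $I_n:=\int_0^\infty\theta/(\sinh\theta\cosh^n\theta)\,d\theta$ and $\omega_n:=\int_0^\infty\cosh^{-n}\theta\,d\theta$. The latter are the Wallis integrals: $\omega_1=\pi/2$, $\omega_2=1$ and $\omega_{n+2}=\frac n{n+1}\omega_n$.

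**5.3. PROPOSITION.** *For $m\ge2$ we have $\gamma_m=\sqrt{2\pi}\,M$. All the constants $\gamma_1,\gamma_2,\dots$ are determined by*
$$\gamma_1=1,\qquad\gamma_2=\frac{\pi^2}4,\qquad\gamma_{m+2}=\gamma_m+2I_m,$$
$$I_0=\frac{\pi^2}4,\qquad I_1=\frac{\pi^2}8,\qquad I_{n+2}=I_n-\frac{\omega_{n+1}}{n+1}.$$

*Proof.* For $y\ge0$ we have $\sqrt{2\pi y}=2\int_0^\infty(1-\exp(-\theta^2y/2))\,\theta^{-2}\,d\theta$. Taking expectations at $y=Y$ and using (7) gives (4).

For $m=1$ the integrand of (4) is the derivative of $\theta/\sinh^2\theta+\coth\theta-2/\theta$, which runs from $0$ to $1$. For $m=2$ it is $\theta/\sinh\theta$ plus the derivative of $\theta\cosh\theta/\sinh^2\theta+1/\sinh\theta-2/\theta$, which vanishes at both ends. Hence $\gamma_2=I_0=2\sum_{r\ge1}(2r-1)^{-2}=\pi^2/4$. The substitution $\theta\mapsto2\theta$ gives $I_1=I_0/2$. Both recursions follow from $\cosh^2\theta-1=\sinh^2\theta$, the second after an integration by parts. □

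### 5.3 The Coupling

Let the fair bit $\delta$ be independent of the $W_i$, and define
$$D:=W_2-W_1+(2\delta-1)W_3,\qquad F:=\frac{Y-k}4+\frac{B-1}4,\qquad Z_\ell:=\mu_\ell Y+(\ell+\tfrac12)D+F.$$
Note that $|D|\le B\le Y$ and $\mathbb E[F]=0$. Exchanging $W_1$ with $W_2$ and flipping $\delta$ shows that $D$ is symmetric given $(B,Y)$.

**5.4. LEMMA.** *For each $\ell$, the variable $X_\ell$ can be coupled with $(\delta,W_1,\dots,W_{k+2})$ so that $\mathbb E[Z_\ell\mid X_\ell]=X_\ell$ and*
$$\mathbb E[(Z_\ell-X_\ell)h(Y)]\le\frac8{\pi^2}\,\mathbb E[Yh'(Y)]$$
*for every bounded nondecreasing Lipschitz function $h$.*

*Proof.* Start from $\delta$ and the $K_i$ of Section 4. Put $\alpha_1=\ell$, $\alpha_2=\ell+1$, $\alpha_3=\ell+\delta$, and $\alpha_i=\ell+\frac12$ for $i>3$. Take fresh independent variables $\eta_{ij}$ and $R_i$. Here $\eta_{ij}$ is a copy of $\eta$, while $R_i$ is a copy of $\beta$ for $i\le3$ and of $\eta/4$ for $i>3$. Define
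$$\alpha_i^2W_i:=R_i+\sum_{j=1}^{K_i}\eta_{ij}.$$
By (7), the Laplace transform of the right side at $\theta^2/2$, given $\delta$, equals
$$\frac\theta{\sinh\theta}\,b_{\alpha_i}(z)=\frac{\alpha_i\theta}{\sinh\alpha_i\theta}\quad(i\le3),\qquad\frac{q_\ell(z)}{\cosh(\theta/2)}=\frac1{\cosh\alpha_i\theta}\quad(i>3).$$
So the $W_i$ have the required joint law and are independent of $\delta$.

The squares $\ell^2$ and $(\ell+1)^2$ equal $\mu_\ell\mp(\ell+\frac12)+\frac12$, and $(\ell+\frac12)^2=\mu_\ell+\frac14$. Hence
$$Z_\ell=\sum_i\alpha_i^2W_i-\frac{k+1}4 .$$
Condition on $\delta$ and all the $K_i$. Since $\sum\mathbb E[R_i]=(k+3)/4$, the conditional mean of $Z_\ell$ is $X_\ell$. Thus $Z_\ell-X_\ell$ is a centred sum of independent exponentials with coefficients in $(0,8/\pi^2]$. The variable $Y$ is a sum of the same exponentials with positive coefficients. Apply Lemma 5.1 conditionally and average. □

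## 6 Sandwiching the Minimax Regret

Two deterministic lemmas carry out the sum over levels. The first serves the upper bound, and the second serves the lower bound.

**6.1. LEMMA.** *For $0<\rho\le1$ let $h_\ell(\rho):=\min\{1,(\mu_\ell\rho-\ell)_+\}$. Then*
$$\sum_{\ell\ge1}\frac{h_\ell(\rho)}{\mu_\ell}=\rho\qquad\text{and}\qquad1+\sum_{\ell\ge1}\big(1-h_\ell(\rho)\big)\le\frac1\rho+\frac\rho4 .$$

*Proof.* Choose $n\ge1$ with $\frac1{n+1}\le\rho\le\frac1n$. Then $h_\ell=0$ for $\ell<n$, $h_n=\mu_n\rho-n$, and $h_\ell=1$ for $\ell>n$. This gives the identity. The left side of the inequality equals
$$2n+1-\mu_n\rho=\frac1\rho+\frac\rho4-\frac{(1-(n+\frac12)\rho)^2}\rho.\qquad\square$$

**6.2. LEMMA.** *Let $y>0$, $|d|\le b\le y$ and $u\ge-y$. Put*
$$\Sigma(d):=y+\sum_{\ell\ge1}\frac1{\mu_\ell}\min\{u,\ \mu_\ell y+(\ell+\tfrac12)d\}.$$
*Then $\frac12\big(\Sigma(d)+\Sigma(-d)\big)\ge2\sqrt{y\,(u-5b/18)_+}$.*

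*Proof.* The numbers $\mu_\ell y\pm(\ell+\frac12)d$ lie between $(\ell^2-\frac12)y$ and $((\ell+1)^2-\frac12)y$. In particular $\Sigma(\pm d)\ge y+\min\{u,0\}\ge0$, so we may assume $u>5b/18$.

Let $n\ge1$ be least with $u\le((n+1)^2-\frac12)y$. For both signs of $d$, the minimum is its second argument when $\ell<n$, and is $u$ when $\ell>n$. At $\ell=n$ the average of the two minima is the least of $u$, $\mu_ny$ and $\frac12(u+\mu_ny-(n+\frac12)|d|)$. So $\frac12(\Sigma(d)+\Sigma(-d))$ is the least of
$$ny+\frac un,\qquad(n+1)y+\frac u{n+1},\qquad(n+\tfrac12)y+\frac{u-|d|/2}{\nu},$$
where $\nu:=\mu_n/(n+\frac12)$. We have $\nu(n+\frac12-\nu)=\mu_n/(2n+1)^2\ge\frac29$. Hence the third number is at least
$$\nu y+\frac{u-|d|/2+2y/9}{\nu}\ \ge\ \nu y+\frac{u-5b/18}\nu .$$
In all three cases the arithmetic–geometric mean inequality finishes the proof. □

We can now prove the main result.

**6.3. THEOREM.** *For all $m\ge1$ and $T\ge1$, the minimax regret against the experts with at most $m$ blocks satisfies*
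$$\gamma_m\sqrt{\frac{T-1}{2\pi}}\ \le\ \mathcal V_T+\frac{m-1}2\ \le\ \gamma_m\sqrt{\frac{T+(m+3)/4}{2\pi}}.$$

*Proof.* The case $m=1$ is (1), so let $k\ge1$. By Proposition 5.3 we must show
$$2M\sqrt{T-1}\ \le\ 2\mathcal V_T+k\ \le\ 2M\sqrt{T+1+k/4}.$$

*Upper bound.* Put $t=T+\frac12$ and $s=T+1+k/4$. Let $\rho(y):=\min\{1,\sqrt{y/s}\}$ and $H_\ell(y):=h_\ell(\rho(y))$. Each $H_\ell$ is nondecreasing with values in $[0,1]$. It vanishes near $0$, so it is Lipschitz. Below, $\rho$, $H_\ell$ and their derivatives are evaluated at $Y$. In the coupling of Lemma 5.4,
$$\min\{t,X_\ell\}\le tH_\ell+X_\ell(1-H_\ell)=tH_\ell+Z_\ell(1-H_\ell)+(Z_\ell-X_\ell)H_\ell-(Z_\ell-X_\ell).$$
The last term has mean zero. By symmetry $\mathbb E[D(1-H_\ell)]=0$, and by Lemma 5.1 $\mathbb E[F(1-H_\ell)]=-\mathbb E[FH_\ell]\le0$. Therefore
$$\mathbb E[\min\{t,X_\ell\}]\le\mathbb E\Big[tH_\ell+\mu_\ell Y(1-H_\ell)+\frac8{\pi^2}YH_\ell'\Big].$$
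Divide by $\mu_\ell$, sum these nonnegative terms, and add $k=\mathbb E[Y]$. The identity of Lemma 6.1 may be differentiated termwise almost everywhere, since locally at most one term varies. With Lemma 2.2 and Proposition 4.1 we obtain
$$2\mathcal V_T+k\le\mathbb E\Big[t\rho+Y\Big(1+\sum_\ell(1-H_\ell)\Big)+\frac8{\pi^2}Y\rho'\Big].$$

Write $v=\sqrt{Y/s}$. We claim that the integrand is almost surely at most
$$v\,\big(t+s+Y/4+4/\pi^2\big).$$
For $v<1$ this follows from Lemma 6.1, because $\rho=v$, $Y/\rho=sv$ and $Y\rho'=v/2$. For $v>1$ all $H_\ell$ equal $1$, and the integrand is $t+Y$. This is at most $vt+v(s+Y/4)$, because $Y=sv^2$ and $v\le1+v^2/4$.

Now Lemma 5.2 and the inequality $\frac1{12}+\frac4{\pi^2}<\frac12$ give
$$2\mathcal V_T+k\le\frac M{\sqrt s}\Big(t+s+\frac k4+\frac1{12}+\frac4{\pi^2}\Big)\le2M\sqrt s .$$

*Lower bound.* If $T\le k+1$, every sequence is an expert. Then $2\mathcal V_T+k=T+k\ge2\sqrt{kT}\ge2M\sqrt T$.

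Otherwise, put $s=T-1\ge k+1$ and $t=s+\frac12$. Lemma 5.4, Jensen's inequality and $\mathbb E[F]=0$ give
$$\mathbb E[\min\{t,X_\ell\}]\ge\mathbb E[\min\{t,Z_\ell\}]=\mathbb E\big[\min\{t-F,\ \mu_\ell Y+(\ell+\tfrac12)D\}\big].$$
The last minimum is at most $|t-F|$ in absolute value, so we may sum under the expectation with weights $1/\mu_\ell$. Since $F\le Y/2$, Lemma 6.2 applies with $(y,b,d,u)=(Y,B,D,t-F)$. Using Lemma 2.2, Proposition 4.1 and the symmetry of $D$, we get
$$2\mathcal V_T+k\ge\mathcal V_{T-1}+\mathcal V_T+k\ge2\,\mathbb E\Big[\sqrt{Y(s+\zeta)_+}\Big],$$
where
$$\zeta:=\frac29-G,\qquad G:=\frac79(B-1)+\frac14\big(Y-B-(k-1)\big).$$

For all real $a$ we have $\sqrt{(1+a)_+}\ge1+a/2-a^2/2$. Indeed, the right side is negative for $a<-1$, and for $a=r^2-1$ with $r\ge0$ the difference is $r(r-1)^2(r+2)/2$. Taking $a=\zeta/s$, it remains to show that
$$\mathbb E[\zeta\sqrt Y]\ \ge\ \mathbb E[\zeta^2\sqrt Y]/s.\tag{8}$$

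Write $Y=\sum a_re_r$ and $G=\sum c_r(e_r-1)$. Here $0\le c_r\le2/\pi^2<2/9$. Lemmas 5.1 and 5.2 give
$$\mathbb E[\zeta\sqrt Y]\ge\frac{2M}9-\frac M9\ge\frac19\sqrt{\frac{3k}4}\ge\frac{\sqrt k}{12}.$$
An exponential has third central moment $2$, so
$$\mathbb E[(Y-k)\zeta^2]=\sum_ra_r\Big(2c_r^2-\frac49c_r\Big)\le0.$$
Together with $\sqrt Y\le\sqrt k+(Y-k)/(2\sqrt k)$, this yields
$$\mathbb E[\zeta^2\sqrt Y]\le\sqrt k\,\mathbb E[\zeta^2]=\sqrt k\Big(\frac4{81}+\frac{49}{81}\cdot\frac2{15}+\frac{k-1}{24}\Big)\le\sqrt k\,\frac{k+1}{12}.$$
Since $s\ge k+1$, this proves (8). □

## 7 Consequences

### 7.1 Few Blocks

**7.1. COROLLARY.** *For all $m\ge2$ and $T\ge1$ we have $\mathcal V_T\le\sqrt{(m-1)T}$, and*
$$-\sqrt{\frac{m-1}T}\ \le\ \mathcal V_T-\left(\gamma_m\sqrt{\frac T{2\pi}}-\frac{m-1}2\right)\ \le\ \frac{m+3}8\sqrt{\frac{m-1}T}.$$

*Proof.* Use Theorem 6.3 and $M\le\sqrt k$. The first claim follows from $k(T+1+k/4)\le(\sqrt{kT}+k/2)^2$. The second follows from $\sqrt T-\sqrt{T-1}\le1/\sqrt T$ and $\sqrt{T+a}-\sqrt T\le a/(2\sqrt T)$. □

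So the fit (2) has the right shape. Its constant $\sqrt{6(m-1)}$ should be $\gamma_m$, and its $\sqrt5$ should be $2$. Table 1 shows why it works so well for small $m$. For large $m$, Lemma 5.2 gives $\gamma_m\sim\sqrt{2\pi(m-1)}$.

**Table 1** The exact constants and the fitted ones.

| $m$ | $\gamma_m$ | decimal value | $\sqrt{6(m-1)}$ |
|---|---|---|---|
| 2 | $\pi^2/4$ | 2.467 | 2.449 |
| 3 | $1+\pi^2/4$ | 3.467 | 3.464 |
| 4 | $3\pi^2/4-\pi$ | 4.261 | 4.243 |
| 5 | $\pi^2/2$ | 4.935 | 4.899 |
| 6 | $5\pi^2/4-13\pi/6$ | 5.530 | 5.477 |

### 7.2 Many Blocks

**7.2. PROPOSITION.** *If $k\to\infty$ and $T/k\to\kappa\in(0,\infty)$, then*
$$\frac{\mathcal V_T+k/2}{k}\longrightarrow\frac12\min_{n=1,2,\dots}\Big(n+\frac\kappa n\Big).$$

*Proof.* Evaluating (6) at $w=1$ gives $\mathbb E[\tau_\ell]=\mu_\ell$. So $X_\ell/k\to\mu_\ell$ in probability. By Lemma 2.2, $2\mathcal V_T$ lies between $\mathcal V_{T-1}+\mathcal V_T$ and $\mathcal V_T+\mathcal V_{T+1}$. Proposition 4.1 and dominated convergence now give
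$$\frac{2\mathcal V_T}k\to\sum_\ell\min\{\kappa/\mu_\ell,1\}=\min_n\Big(n-1+\frac\kappa n\Big).\qquad\square$$

After division by $k$, the two bounds of Theorem 6.3 tend to $\sqrt\kappa$ and $\sqrt{\kappa+1/4}$. The limit above equals the first when $\kappa=n^2$, and the second when $\kappa=n(n+1)$. Hence the coefficients $0$ and $1/4$ of $m$ under the two square roots are both best possible.

### 7.3 Two Adversarial Experts

The same value governs tracking the better of two arbitrary experts with losses in $[0,1]$, by a standard rounding argument. Label these experts $\pm1$, and let $x_t\in[-1,1]$ be the loss of expert $-1$ minus that of expert $+1$. If Learner's choice has mean $p_t$, his regret against $\xi$ is $\frac12\sum_t(\xi_t-p_t)x_t$.

Round the $x_t$ independently to signs $\tilde x_t$ with mean $x_t$. Let $\tilde p_t$ be the mean prediction of the minimax strategy after $\tilde x_1,\dots,\tilde x_{t-1}$, and play $p_t=\mathbb E[\tilde p_t]$. For every $x$ and every $\xi$ with at most $m$ blocks, the regret equals $\mathbb E[\frac12\sum_t(\xi_t-\tilde p_t)\tilde x_t]\le\mathcal V_T$. The binary game is a special case, so the two minimax regrets coincide.

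## 8 Related Research

**Prediction Problems** The identification of minimax regret with an expectation under fair coin flips goes back to Cover [3]; see also Cesa-Bianchi et al. [2]. The closest work is Koolen's chapter [10], which supplies the game, its strategy, the case $m=1$ and the open problem.

**Tracking** Switching experts were studied by Herbster and Warmuth [7]. Removing the logarithm from Koolen's bound is not itself new. Zinkevich's path-length analysis of gradient descent [16], run on the unit interval from its midpoint with tuned step size, gives $\sqrt{(m-3/4)T}$. Applying (1) to $m$ equal segments gives a lower bound of about $\sqrt{mT/(2\pi)}$. These bounds differ by a constant factor, and neither has the right leading constant for any fixed $m\ge2$.

**Sign Tests** For $m=2$, the loss $L_1^*$ is the statistic of Daniels [4] and of Hodges' bivariate sign test [8]. Its exact and limiting laws are known [4, 9], and the value of $\gamma_2$ is implicit in them. We know of no earlier exact formula or sharp constant for general $m$, and of no earlier bound of the form (3) for $m\ge2$.

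**Penalised Variation** Charging a price per switch leads to Łochowski's truncated variation and Dunlap's regularised total variation. Dunlap [5] shows that for Brownian motion on $[0,1]$ and price $\lambda$, the expected optimum lies in $[1/\lambda,\,1/\lambda+\lambda]$. This points to the growth $\sqrt{mT}$ for $1\ll m\ll T$, but does not determine the value for a fixed budget. Our clipped walk is the two-sided reflection associated with the play operator, whose link with truncated variation is described in [14].

The renewal structure of alternating extrema is due to Neveu and Pitman [15]. It has been used for random field Ising chains [6], and related methods treat periodic landscapes [12]. Decompositions by level similar to (5) occur for the box-ball system [13].

**Continuous Laws** The variables $\beta$ and $\eta$ are surveyed by Biane, Pitman and Yor [1]. Replacing each step of a random walk by a copy of $\eta$, as in Lemma 5.4, is the clock of the classical Skorokhod embedding (see for example [11]). Lemma 5.1 is a standard integration by parts.

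## 9 Conclusion

We computed the minimax regret of the switching regret game for every horizon and every number of blocks. Closing the outcomes into a ring gave the exact formula. A coupling with sums of exponentials turned it into two-sided bounds that contain Koolen's bounds for constant experts. For fixed $m$, his minimax strategy has regret $\gamma_m\sqrt{T/(2\pi)}-(m-1)/2+O(T^{-1/2})$.

Three questions remain open here.

1. What are the constants for switching among three or more experts? Our ring argument relies on there being only two.
2. What is the exact price of not knowing $m$ or $T$?
3. What is the minimax switching regret when a loss horizon replaces the time horizon?
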